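\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\st}{\leq_{\mathrm{st}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}

\title{On the gap between entropy inequalities and the domination of Stein transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arenas-Velilla and Joly proposed to express the concentration of a centered variable $W$ as a weighted stochastic domination of its zero bias transform by $W+c$. We determine how far this can be taken for dependent variables whose concentration comes from the entropy method. If a finite reversible Markov kernel satisfies a modified logarithmic Sobolev inequality with constant $T\ge 3$, then every non-constant centered $1$-Lipschitz function satisfies the domination with variance parameter $8T$ and shift $c=\log^* T$, the iterated logarithm of $T$. This shift is optimal up to an additive constant. We construct $n$ exchangeable Bernoulli variables whose Glauber dynamics has $T=O(n)$, as in the independent case. Their sum needs a shift $\log^* n-O(1)$ if the variance parameter is $O(n)$, and a variance parameter of order $n\log^* n$ if there is no shift. For the size bias transform of sums of $n$ Bernoulli variables with $T=O(n)$ and mean of order $n$, we show that the worst-case shift is of order $n^{1/4}$.
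\end{abstract}

\section{Introduction}

Stein's method identifies a distribution through an identity that holds for many test functions. When a random variable fails the Gaussian or the Poisson identity, the defect can be recorded in a second distribution, and upper bounds on this second distribution turn into tail bounds. Here we study the opposite passage. We start from a variable that is known to concentrate, and we ask which bounds on its transforms must follow. We first recall the two transforms, of which the first is due to Goldstein and Reinert \cite{GR}.

\begin{defi}
If $W$ is centered with variance $\sigma^2\in(0,\infty)$, its zero bias transform $W^*$ is defined by $\E[Wf(W)]=\sigma^2\E f'(W^*)$ for all Lipschitz $f$. If $F\ge0$ has mean $\mu\in(0,\infty)$, its size bias transform $F^s$ is defined by $\E[Ff(F)]=\mu\,\E f(F^s)$ for all bounded measurable $f$.
\end{defi}

\paragraph{On domination and concentration}
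Write $\st$ for the usual stochastic order. A bound $F^s\st F+c$ gives tails of Poisson type \cite{GG,AB}, and a bound $W^*\st W+c$ gives a right tail of Bernstein type \cite{GI}. Arenas-Velilla and Joly \cite{AJ} relaxed the second condition by means of the following order.

\begin{defi}
We write $Y\le_{\sigma,k}X$ if $\sigma^2\E f(Y)\le k^2\E f(X)$ for every positive nondecreasing $f$. In the relation
\begin{equation}\label{dom}
W^*\le_{\sigma,k}W+c,\qquad \sigma^2=\Var W,
\end{equation}
we call $k^2$ the variance parameter and $c\ge0$ the shift.
\end{defi}

They show that \eqref{dom} implies $\Prob(W\ge x)\le\exp(-x^2/(2k^2+2cx))$ for $x\ge0$. They present the case $c=0$ as an equivalent form of sub-Gaussian concentration, and they prove the converse implication for strongly log-concave densities \cite[Theorem 4]{AJ}.

Their second aim is to establish \eqref{dom} for sums of weakly dependent variables, under conditions on the pairs of summands \cite[Theorem 5]{AJ}. If these conditions are read through formula (2.5) of that paper, as they are in its examples, they cannot suffice. Indeed, $n$ copies of a single fair sign satisfy them and the announced variance parameter is $2n$, while the sum has variance $n^2$. An assumption on the joint law is therefore needed. We use the one on which the entropy method rests.

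\paragraph{On entropy inequalities}
Let $\nu$ be a positive probability measure on a finite set, and let $P$ be a stochastic matrix that is reversible for $\nu$. Functions on this set are viewed as random variables under $\nu$. For $f>0$, put $\Ent f=\E[f\log f]-\E f\log\E f$ and
\[
\D(f)=\frac12\sum_{x,y}\nu(x)P(x,y)\Psi(f(x),f(y)),\qquad \Psi(u,v)=(u-v)(\log u-\log v).
\]

\begin{defi}
The pair $(\nu,P)$ satisfies the modified logarithmic Sobolev inequality $\mathrm{MLSI}(T)$ if $\Ent f\le T\D(f)$ for all $f>0$. A function $F$ is $1$-Lipschitz if $|F(x)-F(y)|\le1$ whenever $P(x,y)>0$.
\end{defi}

For such a function, $\D(e^{\lambda F})\le\frac{\lambda^2}{2}\E e^{\lambda F}$. Under $\mathrm{MLSI}(T)$, the Herbst argument \cite{BLM,BT} then shows that $W=F-\E F$ is sub-Gaussian with constant $T$:
\begin{equation}\label{herbst}
\E e^{\lambda W}\le e^{T\lambda^2/2},\qquad\lambda\in\R.
\end{equation}
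The main example is the Glauber dynamics of a random vector $(X_1,\dots,X_n)$, which redraws a uniformly chosen coordinate from its conditional law. Independent coordinates give $T\le n$, and $T=O(n)$ is a standard notion of weak dependence \cite{CMT}.

\paragraph{On the size of the gap}
Let $\tau_0=1$, $\tau_{j+1}=e^{\tau_j}$ and $\log^*T=\min\{j\ge0:\tau_j\ge T\}$. Theorem \ref{teo:upper} shows that $\mathrm{MLSI}(T)$ with $T\ge3$ implies \eqref{dom} for centered $1$-Lipschitz functions, with $k^2=8T$ and $c=\log^*T$.

Our main result, Theorem \ref{teo:lower}, shows that the iterated logarithm cannot be removed, even for a sum of exchangeable Bernoulli variables with $T=500n$. For Bernoulli sums with this value of $T$ and $n$ large, the best variance parameter that can be guaranteed at shift $c$ is of order
\[
n\bigl(1+(\log^*n-c)_+\bigr),
\]
whereas the sub-Gaussian constant is always $O(n)$. The loss is numerically very small, but no proof based on the entropy inequality alone can avoid it. Section \ref{sec:size} treats the size bias transform. There, for the same sums with mean of order $n$, the worst-case shift is of order $n^{1/4}$.

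\paragraph{On related work}
We know of no earlier comparison between \eqref{dom} and the MLSI. The closest general tool is the theorem of Salez, Tikhomirov and Youssef \cite{STY}, which upgrades $\mathrm{MLSI}(T)$ to a logarithmic Sobolev inequality with constant $20T\log(1/p_*)$. Here $p_*$ is the smallest positive transition probability. This route gives \eqref{dom} with a loss of order $\sqrt{\log(1/p_*)}$ in $k^2$ (Remark \ref{rem:stronger}), and for Glauber dynamics $p_*$ is at most $1/n$ and may be arbitrarily small. Our upper bounds do not involve $p_*$.

Tikhomirov and Youssef \cite{TY} observed that $\Psi$ obeys no approximate triangle inequality: one intermediate value lowers the cost of going from $1$ to $\eps$ from $\log(1/\eps)$ to about $\log\log(1/\eps)$. Our test function iterates this observation. Caputo, Chen, Gu and Polyanskiy \cite{CCGP} use short birth and death chains to separate several notions of entropy contraction, and our main example is in a similar spirit. It attaches a few levels to a Hamming ball. That the ball alone has $T=O(n)$ is noted in \cite{STrY}.

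\section{Entropy and zero bias control}

\subsection{Real case}

We begin by rewriting \eqref{dom} in terms of tails. The second item below shows what the domination adds to concentration: it bounds the overshoot above any positive level, however unlikely that level is.

\begin{lem}\label{lem:tail}
Let $W$ be centered with variance $\sigma^2\in(0,\infty)$. Then \eqref{dom} is equivalent to
\begin{equation}\label{tail}
\E[W(W-t)_+]\le k^2\,\Prob(W>t-c)\qquad\text{for all }t\in\R.
\end{equation}
When it holds, we have the following.
\begin{enumerate}
\item $k^2\ge\sigma^2$.
\item $\E[W-t\mid W>t]\le c+k^2/t$ whenever $t>0$ and $\Prob(W>t)>0$.
\item If $W\le D$ and $0\le\delta\le c$, then \eqref{dom} also holds with shift $c-\delta$ and variance parameter $k^2+D\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
The left side of \eqref{tail} equals $\sigma^2\Prob(W^*>t)$. Indicators of upper half-lines are bounded limits of positive nondecreasing functions. Conversely, such a function is $\int_0^\infty\ind{f>s}\,ds$, and each set $\{f>s\}$ is a monotone limit of open upper half-lines. This proves the equivalence.

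Item 1 follows by letting $t\to-\infty$. For item 2, \eqref{tail} at the point $t+c$ gives $t\,\E(W-t-c)_+\le k^2\Prob(W>t)$. Item 3 follows from
$W(W-t)_+\le W(W-t-\delta)_++D\delta\ind{W>t}$.
\end{proof}

\begin{remark}
Sub-Gaussianity alone is far from enough. Let $X$ be uniform on the set formed by $(1,\dots,1)$ and the $x\in\{0,1\}^n$ with $\sum x_i\le3n/4$. For large $n$ its density with respect to the uniform law is at most $2$, so all functions that are $1$-Lipschitz for the Hamming distance are sub-Gaussian with constant $O(n)$. But $\sum X_i$ overshoots $3n/4$ by $n/4$, and item 2 forces $k^2+cn$ to be at least of order $n^2$.
\end{remark}

We will use several times the duality bound (see \cite{BLM})
\begin{equation}\label{dual}
\E[fh]\le\Ent f\qquad\text{whenever }\E e^h\le1,
\end{equation}
and the following standard consequences of \eqref{herbst}.

\begin{lem}\label{lem:subg}
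Let $W$ be a centered variable on a finite probability space that satisfies \eqref{herbst}. Then $\Var W\le T$, and
\begin{align}
\E[W^2\ind{A}]&\le\tfrac{14}{3}\,Tp\log(1/p)&&\text{if }0<p=\Prob(A)\le1/8,\label{small}\\
(\E[Wf])^2&\le2T\,\E f\,\Ent f&&\text{if }f>0.\label{transport}
\end{align}
\end{lem}

\begin{proof}
The variance bound is the second order of \eqref{herbst} at $\lambda=0$. Averaging \eqref{herbst} over $\lambda\sim N(0,1/(2T))$ gives $\E e^{W^2/(4T)}\le\sqrt2$. By Jensen's inequality, $\E[W^2\mid A]\le4T\log(\sqrt2/p)$, and \eqref{small} follows because $\sqrt2\le p^{-1/6}$. For \eqref{transport}, take $h=\lambda W-T\lambda^2/2$ in \eqref{dual} and optimize in $\lambda$.
\end{proof}

\subsection{Lipschitz functions under an entropy inequality}

The next result is a converse to the tail bound of \cite{AJ} that needs neither a density nor log-concavity.

\begin{teo}\label{teo:upper}
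Let $(\nu,P)$ satisfy $\mathrm{MLSI}(T)$ with $T\ge3$. Let $F$ be $1$-Lipschitz and not constant, and put $W=F-\E F$ and $\sigma^2=\Var W$. Then
\[
W^*\le_{\sigma,k}W+\log^*T\qquad\text{with }k^2=8T.
\]
In particular, $\E[W-t\mid W>t]\le8T/t+\log^*T$ whenever $t>0$ and $\Prob(W>t)>0$.
\end{teo}

One would like to apply the entropy inequality to $(W-t)_+^2$, but $\D(f)$ is infinite when $f$ vanishes at only one end of an edge. The test function must instead descend to a negligible value at a bounded cost per step. It can do so at the speed of a tower of exponentials. We state the construction with a cap $\ell$, which will be needed in Section \ref{sec:size}.

\begin{lem}\label{lem:tower}
Assume $\mathrm{MLSI}(T)$ with $T\ge3$, and let $m=\log^*T$. Let $G$ be $1$-Lipschitz and $\ell\in(0,\infty]$. Suppose that $p=\Prob(G>-m)\in(0,3/4]$, and put
\[
g=\min(G_+,\ell),\quad\theta=\Prob(-m<G\le\ell+1),\quad H=\log\frac1p,\quad B=\max\bigl(6,\sqrt{H/T}\bigr).
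\]
There is a nondecreasing $\rho:\R\to(0,1]$ such that $f=g^2+2g+\rho(G)$ satisfies
\[
\Ent f\le TB\theta\qquad\text{and}\qquad\E f\le\frac{2TB\theta+p}{H}.
\]
\end{lem}

\begin{proof}
Let $a_0=0$ and $a_{j+1}=Be^{a_j}$. Set $\rho=1$ on $(-1,\infty)$, $\rho=e^{-a_j}$ on $(-j-1,-j]$ for $1\le j<m$, and $\rho=\eps:=e^{-a_m}$ on $(-\infty,-m]$.

Take $x,y$ with $P(x,y)>0$ and $G(y)<G(x)$. There are three possibilities.
\begin{itemize}
\item If $G(x)\le-m$ or $G(x)>\ell+1$, then $f(x)=f(y)$.
\item If $-m<G(x)\le0$, then $f(x)=e^{-a_j}$ and $f(y)\in\{e^{-a_j},e^{-a_{j+1}}\}$ for some $j<m$. Hence $\Psi(f(x),f(y))\le e^{-a_j}a_{j+1}=B$.
\item If $0<G(x)\le\ell+1$, then $f=(1+g)^2$ at both points. With $u=1+g(y)\ge1$ we get $\Psi(f(x),f(y))\le(2u+1)\cdot2/u\le6$.
\end{itemize}
By reversibility,
\[
\D(f)=\sum_{G(y)<G(x)}\nu(x)P(x,y)\Psi(f(x),f(y))\le B\theta,
\]
which proves the first bound.

Next we show that $\eps$ is negligible. Since $B\ge6$, we have $a_2=Be^B\ge2B^2\tau_2$. If $a_j\ge2B^2\tau_j$, then $a_{j+1}\ge e^{2B^2-1}e^{\tau_j}\ge2B^2\tau_{j+1}$. As $m\ge2$, it follows that $a_m\ge2B^2T$. Since $B^2T\ge\max(H,108)$,
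\[
\eps\le p\,e^{-B^2T}\le\frac{p}{16H}.
\]
Finally, let $h=H/2$ on $\{G>-m\}$ and $h=\log(1-\sqrt p)$ on the complement, where $f=\eps$. Then $\E e^h\le1$, and \eqref{dual} gives
\[
\E f\le\frac2H\Ent f+\eps\Bigl(1+\frac2H\log\frac1{1-\sqrt p}\Bigr).
\]
The last factor increases with $p$ and is less than $16$ at $p=3/4$. The second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:upper}]
Fix $t$, and let $g=(W-t)_+$, $Q=\E[Wg]$ and $p=\Prob(W>t-\log^*T)$. By Lemma \ref{lem:tail}, we must show that $Q\le8Tp$. This is trivial if $p=0$. If $p\ge1/8$, then $Q=\Cov(W,g)\le\sigma^2\le T\le8Tp$.

Otherwise we apply Lemma \ref{lem:tower} with $G=W-t$ and $\ell=\infty$, so that $\theta=p$. If $B=6$, then $\E g^2\le\E f\le13Tp/H$. The Cauchy--Schwarz inequality and \eqref{small} give
\begin{equation}\label{CS}
Q^2\le\E g^2\cdot\tfrac{14}{3}TpH\le64T^2p^2.
\end{equation}
If $B>6$, then $B^2=H/T$ and $\E f\le3TBp/H$. The difference $f-2g$ is a nondecreasing function of $W$, so its covariance with $W$ is nonnegative. By \eqref{transport},
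\[
2Q\le\E[Wf]\le\Bigl(2T\cdot\frac{3TBp}{H}\cdot TBp\Bigr)^{1/2}=\sqrt6\,Tp.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:stronger}
Under stronger entropy inequalities no tower is needed, because they apply directly to $g^2$. By Jensen's inequality, $\log(1/p)\,\E g^2\le\Ent g^2$ whenever $\Prob(g>0)\le p$.

Suppose first that $\Ent\phi^2\le\frac{T'}2\sum\nu(x)P(x,y)(\phi(x)-\phi(y))^2$ also holds for all $\phi$. Then $\Ent g^2\le T'\Prob(W>t)$, and the argument of \eqref{CS} gives $c=0$ and $k^2=O(T+\sqrt{TT'})$.

Suppose instead that $P$ is a Glauber dynamics and that $\Ent f\le\frac Tn\sum_i\E\Ent^{(i)}f$, where $\Ent^{(i)}$ is the conditional entropy in coordinate $i$. This is approximate tensorization \cite{CMT}, and it holds with $T=n$ for independent variables. Let $\bar g$ be the maximum of $g$ over the possible values of coordinate $i$. If $\bar g>0$, then $W>t-1$ for all these values and $\Ent^{(i)}g^2\le\max(\bar g^2-g^2)^2/\bar g^2\le4$. Hence $\Ent g^2\le4T\,\Prob(W>t-1)$, which gives $c=1$ and $k^2=8T$.
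\end{remark}

\subsection{A lower bound for sums of weakly dependent random variables}

Let $\M_n$ be the class of laws of $X\in\{0,1\}^n$ for which $S=X_1+\dots+X_n$ is not constant and the Glauber dynamics, on the support of $X$, satisfies $\mathrm{MLSI}(500n)$. We have not tried to optimize the number $500$. In this subsection $W=S-\E S$.

\begin{teo}\label{teo:lower}
For all large $n$ there is an exchangeable law in $\M_n$, with $\Var S=n/4+o(1)$, for which $W^*\le_{\sigma,k}W+c$ forces
\[
c+\frac{5k^2}{n}\ge\log^*n-5.
\]
\end{teo}

Take $T=500n$, so that $\log^*T\le\log^*n+1$. If $k^2\le AT$, the theorem gives $c\ge\log^*T-6-2500A$. Thus the shift in Theorem \ref{teo:upper} is optimal up to an additive constant, and this stays true if $8$ is replaced by any larger constant. In fact the two theorems determine the whole trade-off between the two parameters.

\begin{cor}
For $c\ge0$, let $\kappa_n(c)$ be the least $k^2$ such that \eqref{dom} holds for every law in $\M_n$. For all large $n$ and all $c\ge0$,
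\[
\frac1{35}\le\frac{\kappa_n(c)}{n\bigl(1+(\log^*n-c)_+\bigr)}\le4001.
\]
\end{cor}

\begin{proof}
Put $x=(\log^*n-c)_+$. Theorem \ref{teo:upper} and item 3 of Lemma \ref{lem:tail}, with $D=n$, give $\kappa_n(c)\le4000n+n(x+1)$. Theorem \ref{teo:lower} and item 1 give $\kappa_n(c)\ge\frac n5\max(1,x-5)\ge\frac n{35}(1+x)$.
\end{proof}

The work in Theorem \ref{teo:lower} lies in checking the entropy inequality. We first reduce it to dimension one, by a decomposition into levels of the kind used in \cite{HS}. Put $\Phi(u,a)=u\log(u/a)-u+a$ for $u,a>0$. We will use the elementary bounds
\begin{equation}\label{elem}
(\sqrt u-\sqrt a)^2\le\Phi(u,a)\le\frac{(u-a)^2}{a},\qquad\Phi(u,a)\le\Psi(u,a),\qquad4(\sqrt u-\sqrt a)^2\le\Psi(u,a).
\end{equation}
Let $q_0,\dots,q_N$ be positive weights, with $N\le n$. They define the exchangeable law in which each point of level $j$, that is, with $j$ ones, has mass proportional to $\omega_j=q_j/\binom nj$. For a positive sequence $u$, set
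\[
\Ent_qu=\min_{a>0}\sum_jq_j\Phi(u_j,a),\qquad\D_q(u)=\sum_{j<N}\gamma_j\Psi(u_j,u_{j+1}),
\]
where
\begin{equation}\label{gamma}
\frac1{n\gamma_j}=\frac1{(n-j)q_j}+\frac1{(j+1)q_{j+1}}.
\end{equation}
When $\sum q_j=1$, $\Ent_q$ is the usual entropy. Both quantities are homogeneous of degree one in $q$, so the weights need not be normalized.

\begin{lem}\label{lem:levels}
Suppose that each level $j\le N$ has a neighbor $j'=j\pm1$ in $\{0,\dots,N\}$ with $\omega_j\le8\omega_{j'}$, and that $\Ent_qu\le T'\D_q(u)$ for all $u>0$. Then the Glauber dynamics satisfies $\mathrm{MLSI}(T'+18n)$.
\end{lem}

\begin{proof}
Normalize $q$. There are $(n-j)\binom nj=(j+1)\binom n{j+1}$ edges between levels $j$ and $j+1$, and each has $\nu(x)P(x,y)=\frac1n\omega_j\omega_{j+1}/(\omega_j+\omega_{j+1})$. Hence $\D(f)=\sum_j\gamma_jD_j$, where $D_j$ is the average of $\Psi(f(x),f(y))$ over these edges.

Let $u_j$ and $\Ent_jf$ be the mean and the entropy of $f$ under the uniform law on level $j$. Then
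\[
\Ent f=\Ent_qu+\sum_jq_j\Ent_jf.
\]
As $\Psi$ is jointly convex, $\D_q(u)\le\D(f)$, so the first term is at most $T'\D(f)$.

For $j\ge1$ and $z$ in level $j-1$, let $f^\downarrow(z)$ be the average of $f$ over the neighbors of $z$ in level $j$. The entropy contraction of \cite[Lemma 11]{CGM}, applied to the uniform matroid, states that
\[
\Ent_{j-1}f^\downarrow\le(1-1/j)\Ent_jf.
\]
(This is trivial for $j=1$.) The difference $\Ent_jf-\Ent_{j-1}f^\downarrow$ is the average over $z$ of the entropy of $f$ on those neighbors $x$. That entropy is at most the average of $\Phi(f(x),f(z))\le\Psi(f(x),f(z))$. Therefore $\Ent_jf\le jD_{j-1}$. Exchanging zeros and ones gives $\Ent_jf\le(n-j)D_j$ for $j<N$.

If $\omega_j\le8\omega_{j-1}$ then $jq_j\le9n\gamma_{j-1}$, and if $\omega_j\le8\omega_{j+1}$ then $(n-j)q_j\le9n\gamma_j$. So $q_j\Ent_jf$ is at most $9n\gamma_{j-1}D_{j-1}$ or $9n\gamma_jD_j$. Each term of $\D(f)$ is used at most twice, and the lemma follows.
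\end{proof}

For the binomial weights $b_j=2^{-n}\binom nj$, formula \eqref{gamma} gives $\gamma_j=\beta_j:=(n-j)b_j/(2n)$. The logarithmic Sobolev inequality of Gross \cite{Gross} and the Poincar\'e inequality on the cube say that, for every real sequence $\phi$,
\begin{equation}\label{gross}
\max\bigl(\tfrac12\Ent_b\phi^2,\ \Var_b\phi\bigr)\le n\sum_j\beta_j(\phi_{j+1}-\phi_j)^2.
\end{equation}
By \eqref{elem}, this implies $\Ent_bu\le\frac n2\D_b(u)$.

\begin{proof}[Proof of Theorem \ref{teo:lower}]
Throughout, $n$ is large. Put $L=\log^*n-4$, $r=\lceil3n/4\rceil$ and $\eps=b_r/n$. Since $\tau_{L+3}<n$, we have
\begin{equation}\label{Lsmall}
2^L\le\tau_{L+2}<\log n.
\end{equation}
We cut the binomial law at $r$ and add $L$ levels whose weights double as we go up:
\[
q_j=b_j\quad(0\le j\le r),\qquad q_{r+L-i}=\eps\,2^{-i}\quad(0\le i<L).
\]

\emph{Step 1: the overshoot.} By Hoeffding's inequality, $\sum_{j\ge r}b_j\le e^{-n/8}$. Hence $\E S=n/2+o(1)$, $\Var S=n/4+o(1)$, and $t=r-\E S\ge n/5$. Given $W>t$, we have $W-t=L-i$ with probability proportional to $2^{-i}$, for $0\le i<L$. This truncated geometric variable $i$ has mean at most $1$, so $\E[W-t\mid W>t]\ge L-1$. Item 2 of Lemma \ref{lem:tail} now gives the announced inequality. It remains to prove that the law belongs to $\M_n$.

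\emph{Step 2: reduction.} The masses $\omega_0,\dots,\omega_r$ are equal. For $r<j\le r+L$ we have $j\le4n/5$, so $\omega_j/\omega_{j-1}\le2j/(n-j+1)\le8$. The first hypothesis of Lemma \ref{lem:levels} therefore holds.

Given $u>0$, number its last values from the top, $w_i=u_{r+L-i}$ for $0\le i\le L$, and put
\[
I=\sum_{j<r}\beta_j\Psi(u_j,u_{j+1}),\qquad J=\sum_{i<L}2^{-i}\Psi(w_i,w_{i+1}),\qquad\Sigma=\sum_{i\le L}2^{-i}w_i.
\]
For $r\le j<r+L$ we have $q_j\ge q_{j+1}/2$, $n-j\ge n/5$ and $j+1\ge n/2$. Then \eqref{gamma} gives $\gamma_j\ge q_{j+1}/12$, and so $\D_q(u)\ge I+\eps J/12$. We will show that
\begin{equation}\label{goal}
\Ent_qu\le n(I+40\eps J).
\end{equation}
Lemma \ref{lem:levels} then yields $\mathrm{MLSI}(498n)$.

Two estimates will be used. First, let $a=\sum_{j=0}^nb_ju_{\min(j,r)}$. The binomial inequality, applied to the sequence $u_{\min(j,r)}$, gives
\begin{equation}\label{bulk}
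\sum_{j\le r}b_j\Phi(u_j,a)\le\frac{nI}2,\qquad\text{and in particular}\qquad\eps\,\Phi(w_L,a)\le\frac I2.
\end{equation}
Second, if $y>\frac32x$ then $\Psi(x,y)\ge\frac y3\log\frac32\ge\frac y8$. Thus $w_{i+1}\le\frac32w_i+8\Psi(w_i,w_{i+1})$ for all $i<L$. Summing with weights $2^{-i-1}$ gives $\Sigma\le w_0+\frac34\Sigma+4J$, that is,
\begin{equation}\label{Sigma}
\Sigma\le4w_0+16J.
\end{equation}

\emph{Step 3: the case $J\ge w_0$.} Here $\Sigma\le20J$, so $J$ controls all the mass that $u$ puts on the added levels. We bound $\Ent_qu$ using the center $a'=a+\eps\Sigma$. Since $\Phi(u_j,a')\le\Phi(u_j,a)+a'-a$, the levels $j\le r$ contribute at most $nI/2+\eps\Sigma$.

On the added levels, $w_i/a'\le2^L/\eps\le e^n$, so $\Phi(w_i,a')\le nw_i+a'$. These levels contribute at most $n\eps\Sigma+2\eps a'\le(n+1)\eps\Sigma+2\eps a$. By \eqref{elem}, $a\le2\Phi(w_L,a)+2w_L$, and then \eqref{bulk} gives $2\eps a\le2I+2^{L+2}\eps\Sigma$. Altogether,
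\[
\Ent_qu\le(n/2+2)I+(n+2+2^{L+2})\eps\Sigma\le nI+2n\eps\Sigma,
\]
which implies \eqref{goal}.

\emph{Step 4: the case $J<w_0$.} Here we show that $L$ steps are too few for $u$ to become very small. By homogeneity in $u$, assume that $w_0=1$. Then $\Psi(w_i,w_{i+1})\le2^i$. We claim that
\[
s_i:=2^{i+3}/w_i\le\tau_{i+2}\qquad(0\le i\le L).
\]
We have $s_0=8\le\tau_2$. If $w_{i+1}\ge w_i/2$, then $s_{i+1}\le4s_i$. Otherwise $\frac{w_i}2\log(w_i/w_{i+1})\le2^i$, which gives $s_{i+1}\le2s_ie^{s_i/4}$. Since $\max(4s,2se^{s/4})\le e^s$ for $s\ge\tau_2$, the claim follows by induction.

By \eqref{Sigma}, $w_i\le20\cdot2^L$ for every $i$. The claim for $i=L$ and \eqref{Lsmall} then give
\[
w_i\le Rw_L\quad\text{for all }i,\qquad\text{where }R=3\log n.
\]
This lets us charge the added levels to level $r$. We use the fact that
\begin{equation}\label{compare}
\Phi(w,a)\le32R^2\bigl(\Phi(z,a)+(\sqrt w-\sqrt z)^2\bigr)\qquad\text{whenever }0<w\le Rz.
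\end{equation}
Indeed, if $z\le9a$, then \eqref{elem} gives
\[
\Phi(w,a)\le(1+\sqrt{w/a})^2(\sqrt w-\sqrt a)^2\le32R\bigl((\sqrt w-\sqrt z)^2+\Phi(z,a)\bigr).
\]
If $z>9a$, then $\Phi(z,a)\ge\frac z2\log(z/a)\ge z$, and so
\[
\Phi(w,a)\le a+Rz\log(Rz/a)\le(1+R\log R+2R)\Phi(z,a).
\]
This proves \eqref{compare}.

By the Cauchy--Schwarz inequality and \eqref{elem}, $(\sqrt{w_i}-\sqrt{w_L})^2\le2^LJ/4$. The added levels have total weight at most $2\eps$. Using the center $a$, the bounds \eqref{bulk}, and \eqref{compare} with $z=w_L$, we obtain
\[
\Ent_qu\le\frac{nI}2+64R^2\eps\Bigl(\Phi(w_L,a)+\frac{2^LJ}4\Bigr)\le\Bigl(\frac n2+32R^2\Bigr)I+16R^22^L\eps J.
\]
Since $R^22^L\le9\log^3n$, this gives \eqref{goal} and completes the proof.
\end{proof}

\section{Entropy and size bias control}\label{sec:size}

\subsection{Nonnegative Lipschitz functions}

Section 3 of \cite{AJ} asks when a coupling with $F^s\le F+c$ exists, which is the same as asking for $F^s\st F+c$. Let $\mu=\E F$. Since $\mu\Prob(F^s>t)=\E[F\ind{F>t}]$, this domination is equivalent to
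\begin{equation}\label{size}
\zeta(t):=\E[(F-\mu)\ind{F>t}]\le\mu\,\Prob(t-c<F\le t)\qquad\text{for all }t.
\end{equation}
Up to a translation and a constant factor, $\zeta$ is the density of $(F-\mu)^*$. So \eqref{size} is a pointwise bound on this density, while \eqref{tail} only bounds its integrals. The required shift is accordingly much larger.

\begin{teo}\label{teo:sizeupper}
For every $\alpha\in(0,1]$ there is $T_0$ with the following property. Let $(\nu,P)$ satisfy $\mathrm{MLSI}(T)$ with $T\ge T_0$, and let $F\ge0$ be $1$-Lipschitz with mean $\mu\in[\alpha T,T/\alpha]$. Then
\[
F^s\st F+9\,T^{3/4}\mu^{-1/2}.
\]
\end{teo}

In particular, there is an absolute constant $C$ such that $S^s\st S+Cn^{1/4}$ for all large $n$ and every law in $\M_n$ with $\E S\ge n/4$.

\begin{proof}
We may assume that $F$ is not constant. Let $c=9T^{3/4}\mu^{-1/2}$, $\ell=8c/9$ and $m=\log^*T$. For $T$ large we have $\ell\ge4$, $\ell+m+2\le c\le\mu/4$ and $\sqrt T\le\mu$. Fix $t$ and put $\eta=\Prob(t-c<F\le t)$.

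\emph{The case $t\ge3\mu/4$.} If $\eta\ge1/2$, then $\zeta(t)=\Cov(F,\ind{F>t})\le\sqrt T/2\le\mu\eta$. Otherwise one of $\Prob(F>t-c)$ and $\Prob(F\le t)$ is at most $3/4$, since their sum is $1+\eta$. We set $G=F-(t-c+m)$ in the first case and $G=t-m-F$ in the second. In the notation of Lemma \ref{lem:tower}, $p\le3/4$ and $\theta\le\eta$. We claim that
\begin{equation}\label{covg}
\Cov(G,g^2)\le32\,T^{3/2}\eta.
\end{equation}
This is trivial if $p=0$. If $p>0$, the function $f$ of the lemma satisfies $\E f\le4TB\theta/H$. This is clear when $\theta\ge p/2$. When $\theta<p/2$, we have $\E f\ge\ell^2p/2\ge2p/H$, so the term $p/H$ can be absorbed on the left. Also $B^2/H=\max(36/H,1/T)\le128$, and $f-g^2$ is a nondecreasing function of $G$. By \eqref{transport},
\[
\Cov(G,g^2)\le\Cov(G,f)\le(8T^3\theta^2B^2/H)^{1/2},
\]
which proves \eqref{covg}.

Now $g^2=\int_0^\ell2v\ind{G>v}\,dv$. For almost every $v\in(0,\ell)$ we have $\Cov(G,\ind{G>v})=\zeta(s)$, with $s=t-c+m+v$ in the first case and $s=t-m-v$ in the second. Hence some $s\in(t-c,t)$ satisfies $\zeta(s)\le32T^{3/2}\eta/\ell^2=\mu\eta/2$. As $s\ge\mu/2$,
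\[
\zeta(t)=\zeta(s)+\E[(\mu-F)\ind{s<F\le t}]\le\mu\eta.
\]

\emph{The case $t<3\mu/4$.} We use \eqref{size} in the equivalent form $\mu\Prob(F\le t-c)\le\E[F\ind{F\le t}]$, and we may assume that $t\ge c$. Let $d=m+32/\alpha$. Theorem \ref{teo:upper}, applied to $-F$, gives $\E(s-F)_+\le d\,\Prob(F<s)$ for $s\le3\mu/4$. By Markov's inequality, $\Prob(F\le s-2d)\le\frac12\Prob(F\le s)$.

Iterating this $j=\lfloor(c-1)/(2d)\rfloor$ times gives $\Prob(F\le t)\ge2^j\Prob(F\le t-c+1)$. For $T$ large we have $2^j\ge\mu+1$, and so
\[
\E[F\ind{F\le t}]\ge\Prob(t-c+1<F\le t)\ge\mu\,\Prob(F\le t-c).\qedhere
\]
\end{proof}

\subsection{A lower bound for sums of Bernoulli random variables}

The exponent $1/4$ cannot be lowered. This time the obstruction lies at the center of the distribution.

\begin{teo}\label{teo:sizelower}
For all large $n$ there is an exchangeable law in $\M_n$, with $\E S=n/2+O(1)$, for which $S^s\st S+c$ forces $c>\lfloor n^{1/4}\rfloor$.
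\end{teo}

\begin{proof}
Let $\ell=\lfloor n^{1/4}\rfloor$, $r=\lfloor n/2\rfloor$ and $K=\{r+1,\dots,r+\ell\}$. Put $q_j=b_j/(4\ell)$ for $j\in K$, and $q_j=b_j$ for all other $j\le n$. Uniformly for $r\le j\le r+\ell$, we have $b_j\sim\sqrt{2/(\pi n)}$. Hence $Z=\sum q_j=1-O(n^{-1/4})$ and $\mu=\E S=n/2+O(1)$. At $t=r+\ell$, these estimates and the central limit theorem give
\[
\zeta(t)\sim\frac14\sqrt{\frac{2n}\pi},\qquad\mu\,\Prob(S\in K)\sim\frac18\sqrt{\frac{2n}\pi}.
\]
So \eqref{size} fails for every $c\le\ell$.

We now check the entropy inequality. Each level has a neighbor with at least the same $\omega$, so the first hypothesis of Lemma \ref{lem:levels} holds. For $r\le j\le r+\ell$ we have $\gamma_j\ge\beta_j/(4\ell)\ge1/(21\ell\sqrt n)$, and therefore $\sum_{j=r}^{r+\ell}\gamma_j^{-1}\le22n$. For all other $j$, $\gamma_j=\beta_j$.

Given $u>0$, let $\phi=\sqrt u$ and $\mathcal E=\sum_j\gamma_j(\phi_{j+1}-\phi_j)^2$, so that $\mathcal E\le\D_q(u)/4$. In the rest of the proof, $\E$ and $\Ent$ refer to the probability $q/Z$. Write $\phi-\E\phi=\psi_1+\psi_2$ with both terms centered. Here $\psi_2$ carries the increments $\phi_{j+1}-\phi_j$ with $r\le j\le r+\ell$, and $\psi_1$ carries the others. Since $q/Z\le2b$, entropies and variances are at most twice their values under $b$. Then \eqref{gross} for $\psi_1$, and the Cauchy--Schwarz inequality for $\psi_2$, give
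\[
\Ent\psi_1^2+\E\psi_1^2\le6n\mathcal E,\qquad\max\psi_2^2\le22n\mathcal E.
\]
To combine these bounds we use an Orlicz-type functional, as in \cite{BG}:
\[
V(\psi)=\sup\{\E[\psi^2h]:h\ge0,\ \E e^h\le e\}.
\]
The choices $h=1$ and $h=\log(1+\psi^2/\E\psi^2)$ show that $V(\psi)\ge\max(\E\psi^2,\Ent\psi^2)$. By \eqref{dual}, $V(\psi)\le\Ent\psi^2+\E\psi^2$, and by Jensen's inequality $V(\psi)\le\max\psi^2$. Rothaus' lemma \cite{Rothaus} states that $\Ent\phi^2\le\Ent(\phi-\E\phi)^2+2\Var\phi$ on any probability space. Hence
\[
\Ent\phi^2\le3V(\psi_1+\psi_2)\le6V(\psi_1)+6V(\psi_2)\le168\,n\mathcal E.
\]
As $Z\le1$, we get $\Ent_qu\le42n\D_q(u)$, and Lemma \ref{lem:levels} gives $\mathrm{MLSI}(60n)$.
\end{proof}

For comparison, a sum of independent Bernoulli variables satisfies $S^s\st S+1$. When independence is replaced by an entropy inequality of the same order and $\E S\ge n/4$, the sub-Gaussian constant remains $O(n)$. By Theorems \ref{teo:sizeupper} and \ref{teo:sizelower}, the worst-case coupling constant becomes exactly of order $n^{1/4}$.

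\end{document}
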